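\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\title{Characterizing All Robust Implicit Biases on Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable data, steepest descent and mirror descent converge in direction to a
maximum margin classifier that does not depend on the initialization or the
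step-sizes. We prove a converse for arbitrary first-order methods, with any memory
and any parameterization of the linear predictor. Call a method robust if its limit
direction is nondegenerate and, on almost every dataset, is unaffected by its
hyperparameters and by exponentially small gradient errors. We determine all implicit
biases of robust methods. Each is fixed by its values on datasets with a single
example, and the possible values are exactly those obeying a Cauchy--Schwarz
inequality. Such a bias need not minimize any regularizer. Nevertheless, if it commutes
with sign changes of the features, or with left and right rotations of matrix features,
then there is one norm in which it attains at least $1/13$ of the maximum margin on
almost every dataset, whatever the dimension. For sign changes, no constant above
$1/2$ is possible.
\end{abstract}

\section{Introduction}

When many predictors fit the training data, the optimizer decides which one is learned.
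For linear classification of separable data with the exponential loss, this decision
often has a short description. Gradient descent converges in direction to the hard
margin support vector machine \citep{soudry}. \citet{glss} asked in general when the
outcome can be read off from the geometry of an algorithm, with no reference to its
hyperparameters. Extending the analysis of boosting by \citet{telgarsky}, they showed
that steepest descent in any norm maximizes the margin in that norm, from every
initialization. They also found that AdaGrad retains its initial conditions forever.

Both sides of this divide have since been filled in, one family of algorithms at a time.
A norm describes the bias of mirror descent \citep{sun,pesme}, of Adam with decaying
steps \citep{zhang}, and of idealized Muon \citep{fan}. It does so in a first-order
sense for homogeneous networks \citep{lyu,tsilivis}. On the other side, the limit
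depends on the trajectory for AdaGrad \citep{qian}, and for Adam on deep linear networks
with slowly decaying steps \citep{gronich}. Muon with approximate orthogonalization can
maximize neither the spectral nor the Frobenius margin \citep{wu}. In other learning
problems, norms and even general regularizers can fail to describe the bias
\citep{dauber,razin,vardi}.

All these results start from an algorithm, so they do not tell us which answers are
possible. Suppose we know only that a method forgets how it was started and tuned. What
can its implicit bias be? Must there be a geometry behind it? Could it robustly favor low
rank more than the nuclear norm does? A norm can always be fitted to a solution after
the fact \citep{vaswani}, but we want one that is fixed before the data are seen.

In Section~\ref{sec:robust} we characterize all robust biases
(Theorem~\ref{thm:char}). They correspond one-to-one to set-valued maps that satisfy a
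Cauchy--Schwarz inequality, and each is realized by a method with no memory. We assume
nothing about the form of the updates, and no continuity in the data. In
Section~\ref{sec:norms} we compare these biases with norms. Some of them minimize no
regularizer at all. However, under a symmetry that most optimizers have, every one of
them maximizes the margin of some norm up to a factor of $13$
(Theorem~\ref{thm:13}). Without that symmetry, the best factor is controlled by pairs of
examples, again independently of the dimension (Theorem~\ref{thm:kappa}). To our
knowledge, these are the first converses to the margin maximization theorems that apply
to arbitrary methods. Proofs are in the appendices.

Several of our tools are classical. The Cauchy--Schwarz inequality below is a homogeneous
form of pseudomonotonicity \citep{karamardian}, and we use the argument of \citet{minty}.
It is also an analogue of the weak axiom of revealed preference. A regularizer corresponds
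to the strong axiom \citep{houthakker}, which the weak axiom does not imply \citep{gale}.
We measure the gap by products along cycles, as is done for homothetic demand
\citep{varian,heufer}, and we build norms from such products as in \citet{rota}.
Theorem~\ref{thm:13} says that the gap is bounded by a universal constant. The
dimension-free approximation theorems of \citet{kalton} for function lattices suggested
that this might be so, but our proof does not use them.

\section{Robust Implicit Bias}\label{sec:robust}

We work in $\R^d$ with $d\ge2$ and absorb the labels into the features, so a dataset is a
finite set $S=\{x_1,\dots,x_N\}\subset\R^d$. Let $K_S$ be its convex hull, and let
\[
\cL_S(w)=\sum_n\exp(-\ip{w}{x_n}),\qquad \gamma_S(w)=\min_n\ip{w}{x_n}.
\]
The dataset is separable if $\gamma_S(w)>0$ for some $w$, that is, if $0\notin K_S$.
``Almost every dataset'' means Lebesgue almost every separable dataset of each size $N$.
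We write $a_+=\max(a,0)$, and $\|\cdot\|_\star$ for the dual of a norm $\|\cdot\|$.

\subsection{Robust methods}

A \emph{run} is a sequence $(w_t,g_t)_{t\ge0}$, where $w_t$ is the current predictor and
$g_t\neq0$ is the vector that the algorithm receives as the negative gradient at $w_t$. A
\emph{method} is any set of runs. We think of it as all runs of an algorithm over a range of
initializations and hyperparameters. The algorithm may carry any internal state, and $w_t$
may be the end-to-end predictor of a linear network.

A run \emph{fits} a separable dataset $S$ if $\|w_t\|_2\to\infty$ and, for some $c>0$ and all
large $t$, the angle between $g_t$ and $-\nabla\cL_S(w_t)$ is at most $\exp(-c\|w_t\|_2)$. The
length of $g_t$ is left free, since it plays the role of a step-size.

\begin{property}[Robust method]\label{p:robust}
\emph{(a)} For almost every dataset $S$, some run fits $S$, and all runs that fit $S$ converge in
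direction to the same separator of $S$. We call it the \emph{bias} $B(S)$, and scale it so that
$\gamma_S(B(S))=1$.
\emph{(b)} There is $R<\infty$ such that $\|x\|_2\|B(\{x\})\|_2\le R$ for almost every $x$.
\end{property}

Part (a) asks for more than independence of the initialization: the limit must also ignore the
lengths of the gradients and exponentially small errors in their directions. This excludes
methods that decode the dataset from negligible terms of the gradient. Part (b) is a
nondegeneracy condition. It says that the predictor learned from one example is not arbitrarily
close to orthogonal to it. It is necessary for attaining a constant fraction of the maximum margin
in any norm, and the value of $R$ enters none of our bounds.

\begin{example}[Mirror descent]\label{ex:md}
Let $\|\cdot\|$ be a strictly convex norm. Consider the runs with
$\theta_{t+1}=\theta_t+\eta_tg_t/\|g_t\|_2$ and $w_t=\nabla\frac12\|\theta_t\|_\star^2$, for any
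$\theta_0$ and any bounded $\eta_t>0$ with $\sum_t\eta_t=\infty$. This method is robust, and its
bias is the maximum $\|\cdot\|$-margin separator. For exact gradients see \citet{sun}.
Appendix~\ref{app:char} checks that the errors do no harm.
\end{example}

Robustness has a consequence that involves neither dynamics nor a loss function. It is a margin
version of stable sample compression \citep{bousquet}.

\begin{property}[Support vector rule]\label{p:sv}
The map $B$ is defined on almost every dataset and satisfies $\gamma_S(B(S))=1$. Whenever the terms
are defined:
\emph{(a)} if $\gamma_{S'}(u)>1$ for $u=B(S)$ or for $u=B(S\cup S')$, then $B(S)=B(S\cup S')$;
\emph{(b)} $B(\{ax\})=B(\{x\})/a$ for $a>0$, and $\|x\|_2\|B(\{x\})\|_2$ is bounded.
\end{property}

Thus examples that are not support vectors can be added or removed without effect. All our
conclusions about robust biases hold for any learning rule with Property~\ref{p:sv}, however it is
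computed.

\subsection{Cauchy--Schwarz maps}

We next describe a family of robust methods. Its members are indexed by their response $V(z)$ to a
single example $z$, which may be a set in case of ties.

\begin{definition}\label{d:cs}
A \emph{Cauchy--Schwarz map} $V$ assigns to each $z\neq0$ a nonempty convex set $V(z)\subset\R^d$,
has closed graph in $(\R^d\setminus\{0\})\times\R^d$, and satisfies $V(az)=V(z)/a$ for $a>0$. We call
$(z,u)$ a \emph{pair} if $u\in V(z)$. We require that $\ip zu=1$ and $\|z\|_2\|u\|_2\le R$ for all pairs
and some $R<\infty$, and that any two pairs satisfy
\begin{equation}\label{eq:cs}
\ip{z}{u'}_+\,\ip{z'}{u}_+\le1 .
\end{equation}
A vector $u$ is an \emph{equilibrium} for $S$ if
\begin{equation}\label{eq:eq}
\gamma_S(u)\ge1\quad\text{and}\quad u\in V(z)\ \text{ for some } z\in K_S .
\end{equation}
\end{definition}

In eq.~\eqref{eq:eq}, necessarily $\gamma_S(u)=1$ and $z$ is a convex combination of support vectors.
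So an equilibrium is the response to an average of its own support vectors.

For $V(z)=\{z/\|z\|_2^2\}$, eq.~\eqref{eq:cs} is the usual Cauchy--Schwarz inequality. More generally,
every norm gives the Cauchy--Schwarz map
\begin{equation}\label{eq:norm}
V(z)=\argmin\{\|u\|:\ip zu\ge1\},
\end{equation}
because $\ip z{u'}\le\|z\|_\star/\|z'\|_\star$. In this case eq.~\eqref{eq:eq} is the optimality
condition for minimizing $\|u\|$ subject to $\gamma_S(u)\ge1$.

Given any $V$, define \emph{$V$-descent} by
\begin{equation}\label{eq:vd}
w_{t+1}=w_t+\eta_tu_t,\qquad u_t\in V(g_t/\|g_t\|_2),\qquad
0<\eta_t\to0,\qquad \textstyle\sum_t\eta_t=\infty .
\end{equation}

\begin{theorem}\label{thm:vd}
Let $V$ be a Cauchy--Schwarz map and $S$ a separable dataset. For any run of eq.~\eqref{eq:vd} in which
the angle between $g_t$ and $-\nabla\cL_S(w_t)$ tends to zero, $\cL_S(w_t)\to0$, and every accumulation
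point of $w_t/\|w_t\|_2$ is the direction of an equilibrium for $S$. Almost every dataset has exactly one
equilibrium. In particular, $V$-descent is robust.
\end{theorem}

For the map in eq.~\eqref{eq:norm}, $V$-descent is steepest descent, and the theorem gives the margin
maximization result of \citet{glss}.

\subsection{The characterization}

Our first main result is that there are no other robust biases.

\begin{theorem}\label{thm:char}
For a map $B$ from datasets to predictors, the following are equivalent, each up to a null set of datasets.
\begin{enumerate}
\item[(i)] $B$ is the bias of a robust method (Property~\ref{p:robust}).
\item[(ii)] $B$ is a support vector rule (Property~\ref{p:sv}).
\item[(iii)] There is a Cauchy--Schwarz map $V$ such that $B(S)$ is the unique equilibrium for $S$.
\end{enumerate}
The map $V$ is the only Cauchy--Schwarz map with $V(x)=\{B(\{x\})\}$ for almost every $x$.
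\end{theorem}

So momentum, adaptivity and depth cannot create a robust bias that a memoryless method does not already
have. Moreover, the bias of a robust method can be identified by training it on one example at a time.

We say that $B$ \emph{commutes} with an orthogonal map $Q$ if $B(QS)=QB(S)$ for almost every $S$. This holds
whenever the set of runs is invariant under $Q$. We call $B$ \emph{odd} if it commutes with $-I$, which
exchanges the two labels, and \emph{sign symmetric} if it commutes with all sign changes of the coordinates.
When $\R^d=\R^{m\times n}$, we call $B$ \emph{matrix symmetric} if it commutes with $W\mapsto Q_1WQ_2$ for all
orthogonal $Q_1,Q_2$. The updates of AdaGrad and Adam are sign symmetric. Those of Muon, and of gradient descent
on a matrix factorization of any depth, are matrix symmetric.

\begin{corollary}\label{cor}
Let $B$ be a robust bias.
\begin{enumerate}
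\item[(a)] If $B$ maximizes the $\|\cdot\|$-margin on almost every single example, then it does so on almost
every dataset.
\item[(b)] If $B$ commutes with all orthogonal maps, then it is the $\ell_2$ support vector machine on almost
every dataset.
\item[(c)] If $B$ is matrix symmetric and has rank one on almost every single example, then it maximizes the
nuclear norm margin on almost every dataset.
\end{enumerate}
\end{corollary}

Minimizing the rank, or a Schatten quasi-norm, gives rank one on a single example. By part (c), a matrix
symmetric method that does this and then departs from the nuclear norm solution, on a set of datasets of
positive measure, cannot be robust.

Theorem~\ref{thm:char} also gives a quick test for failure of robustness.

\begin{example}[Adafactor]
Without averaging or a stability constant, Adafactor \citep{shazeer} moves along the matrix with entries
$G[i,j]/(r_ic_j)$. Here $G$ is the negative gradient, and $r_i,c_j$ are the $\ell_2$ norms of its rows and
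columns. Let $X_1=\diag(1,\tau)$ and $X_2=\diag(\tau,1)$ with $0<\tau<1$. The responses to these examples are
$X_2/(2\tau)$ and $X_1/(2\tau)$, so the product in eq.~\eqref{eq:cs} is $(1+\tau^2)^2/(2\tau)^2>1$. This persists
for nearby examples, so the method is not robust.

The failure is visible with exact gradients. On $\{X_1,X_2\}$, if $W[2,2]>W[1,1]$ then $G[1,1]>G[2,2]$, and the
update widens the gap $W[2,2]-W[1,1]$. For steps of infinite total length the gap diverges, and the limit direction
is $X_2$. If initially $W[2,2]<W[1,1]$, it is $X_1$. For small $\tau$ these limits are almost orthogonal.
\end{example}

\section{From Robustness to Norms}\label{sec:norms}

How much larger than the class of norms is the class in Theorem~\ref{thm:char}? Define the \emph{distortion} $C(B)$
of a robust bias as the least $C$ for which some norm satisfies
\begin{equation}\label{eq:dist}
\frac{\gamma_S(B(S))}{\|B(S)\|}\ \ge\ \frac1C\,\max_{\|w\|\le1}\gamma_S(w)
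\qquad\text{for almost every dataset }S.
\end{equation}
Lemma~\ref{lem:cycle} shows that the least value is attained.

\subsection{Exact regularizers}

A function $\mathcal R:\R^d\to\R$ is an \emph{exact regularizer} for $B$ if, for almost every $S$, the vector $B(S)$ is
the unique minimizer of $\mathcal R$ subject to $\gamma_S(w)\ge1$. We do not ask $\mathcal R$ to be convex, homogeneous or
continuous. This freedom turns out to add nothing.

\begin{proposition}\label{prop:exact}
An odd robust bias has an exact regularizer if and only if $C(B)=1$. In that case it is the bias of steepest descent in
some norm.
\end{proposition}

\begin{example}[A robust bias with no regularizer]\label{ex:2}
In $\R^3$, with indices modulo $3$, let $V(z)$ consist of the vectors
\[
u[i]=s_i\,\frac{|z[i]|+2|z[i+1]|}{\|z\|_1^2},
\]
where $s_i$ is the sign of $z[i]$, or any number in $[-1,1]$ if $z[i]=0$. Then $V$-descent is sign descent with
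coordinatewise step-sizes. Let $b(z',z)=\sum_i|z'[i]|(|z[i]|+2|z[i+1]|)$. We have
$b(z',z)+b(z,z')=2\|z\|_1\|z'\|_1$. This gives $\ip zu=1$ and, by the AM--GM inequality, eq.~\eqref{eq:cs}. So the bias is
robust and sign symmetric. Its distortion is exactly $2$ by Lemma~\ref{lem:cycle}: the three pairs
$(e_{i+1},e_{i+1}+2e_i)$ form a cycle with product $2^3$, and $\|z\|_1\|u\|_\infty\le2$ for all pairs.
\end{example}

\subsection{Symmetric methods}

Our second main result is that Example~\ref{ex:2} cannot be made much worse, in any dimension.

\begin{theorem}\label{thm:13}
For every robust bias $B$ that is sign symmetric or matrix symmetric, there is a norm $\|\cdot\|$ with the same symmetry such
that, for almost every separable dataset,
\[
\min_n\frac{\ip{B(S)}{x_n}}{\|B(S)\|}\ \ge\ \frac1{13}\,\max_{\|w\|\le1}\min_n\ip{w}{x_n}.
\]
\end{theorem}

The norm depends only on the method, and the constant depends on nothing. Any generalization bound based on the margin in this
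norm therefore applies to the method, at the price of a factor $13$ in the margin.

\paragraph{Key idea} The distortion is the supremum of the geometric means of $|\ip{z_{j+1}}{u_j}|$ along cycles of pairs.
Eq.~\eqref{eq:cs} controls cycles of length two, and by itself says nothing about longer ones. But the method must also respond
to every \emph{mixture} of examples. For each edge of a cycle we mix its two endpoints with one fixed vector. A fixed point
argument tunes the mixture so that its three ingredients receive prescribed shares of the margin. We then apply
eq.~\eqref{eq:cs} to neighboring mixtures, and the unknown mixing weights cancel around the cycle.

\subsection{General methods}

Some symmetry is needed in Theorem~\ref{thm:13}. Let $J$ be the rotation of the plane by a right angle, and let
$V(z)=\{(z+kJz)/\|z\|_2^2\}$. This is gradient descent with a rotated gradient. For unit vectors $z,z'$,
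\[
\ip z{u'}\ip{z'}u=\ip z{z'}^2-k^2\ip z{Jz'}^2 .
\]
So eq.~\eqref{eq:cs} holds, but the product can be as low as $-k^2$, which forces $C(B)\ge|k|$. Large negative products are the
only obstruction. For a robust bias with map $V$, let
\[
\kappa(B)=\sup\big\{|\ip z{u'}\ip{z'}u| : u\in V(z),\ u'\in V(z')\big\}\ \ge 1.
\]

\begin{theorem}\label{thm:kappa}
Every odd robust bias satisfies $\sqrt{\kappa(B)}\le C(B)\le81\,\kappa(B)$.
\end{theorem}

Thus two single-example experiments suffice to witness that a robust bias is far from every norm.

\section{Summary}

We determined which implicit biases on separable data can be independent of the hyperparameters, in the sense of
Property~\ref{p:robust}. They are the equilibria of Cauchy--Schwarz maps. Among the odd ones, those with an exact regularizer are
the biases of steepest descent. The sign symmetric and matrix symmetric ones all maximize the margin of a norm up to a universal
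constant. So a symmetric method whose bias is far from every norm is either degenerate or sensitive to the details of its
training.

Several questions remain. The best constant for sign symmetric methods lies between $2$ and $13$, and the best exponent of
$\kappa$ in an upper bound lies between $1/2$ and $1$. We have not determined either. We have not classified the degenerate
biases that violate Property~\ref{p:robust}(b). Finally, our proofs use mixtures of examples, which are again examples only
because the predictor is linear in its input. It would be interesting to know what can replace them for nonlinear networks.

\appendix

\section{Cauchy--Schwarz maps}

Throughout this appendix, $V$ is a Cauchy--Schwarz map. We use two classical facts.
\begin{itemize}
\item[(F1)] Let $K\subset\R^r$ be nonempty, compact and convex. Let $F$ be a set-valued map from $K$ to $\R^r$ with nonempty convex
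values and compact graph. Then there are $z\in K$ and $u\in F(z)$ such that $z$ minimizes $\ip{\cdot}{u}$ on $K$. This is
Kakutani's theorem applied to $(z,u)\mapsto\argmin_K\ip\cdot u\times F(z)$.
\item[(F2)] A monotone set-valued map from $\R^d$ to $\R^d$ has at most one value at almost every point \citep{zarantonello}.
\end{itemize}

\subsection{Basic properties}

Call a set $G$ of pairs \emph{dense} if its first components are dense in $\R^d$.

\begin{lemma}\label{lem:max}
Let $G$ be a dense set of pairs. Suppose that $\ip zu=1$ and that $(z,u)$ satisfies eq.~\eqref{eq:cs} with every member of $G$.
Then for every $h\in\R^d$, some sequence in $G$ converges to a pair $(z,\bar u)$ with $\ip h{\bar u}\ge\ip hu$. Consequently
$u\in V(z)$.
\end{lemma}
\begin{proof}
Choose $(z_k,u_k)\in G$ with $z_k=z+h_k/k$ and $h_k\to h$. The $u_k$ are bounded, so along a subsequence $u_k\to\bar u\in V(z)$.
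For large $k$, eq.~\eqref{eq:cs} reads $(1+\ip{h_k}u/k)(1-\ip{h_k}{u_k}/k)\le1$. Subtracting $1$, multiplying by $k$ and passing
to the limit gives $\ip hu\le\ip h{\bar u}$. Hence no hyperplane strictly separates $u$ from the compact convex set $V(z)$.
\end{proof}

In particular, two Cauchy--Schwarz maps that share a dense set of pairs are equal.

\begin{lemma}\label{lem:onto}
For every $u\neq0$, the set $Z(u)=\{z:u\in V(z)\}$ is nonempty, compact and convex.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:max}, $Z(u)$ is the set of $z$ that satisfy $\ip zu=1$ and eq.~\eqref{eq:cs} for all pairs $(z',u')$. So it is
closed and convex, and it is bounded by $R/\|u\|_2$.

Apply (F1) to $V$ on the disc $K=\{z:\ip zu=1,\ \|z\|_2\le r\}$ with $r>R/\|u\|_2$. We get a pair $(z,u')$ with $\ip{\cdot}{u'}\ge1$
on $K$. Since $u/\|u\|_2^2\in K$, we have $\|u'\|_2\ge\|u\|_2$, and so $\|z\|_2<r$. Thus $z$ is in the relative interior of $K$, and
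$u'$ is a multiple of $u$. As $\ip z{u'}=\ip zu=1$, we get $u'=u$.
\end{proof}

\begin{lemma}\label{lem:minty}
Suppose that $\gamma_S(u)\ge1$, and that $\ip{z'}u\le1$ for every pair $(z',u')$ with $\gamma_S(u')>1$. Then $u$ is an equilibrium
for $S$.
\end{lemma}
\begin{proof}
Otherwise $Z(u)$ and $K_S$ are disjoint compact convex sets. So there are $h$ and $a$ with $\ip hz<a<\ip h{x_n}$ for all $z\in Z(u)$
and all $n$. For small $\epsilon>0$, the vector $u_\epsilon=u+\epsilon(h-au)$ satisfies
\[
\ip{x_n}{u_\epsilon}=(1-\epsilon a)\ip{x_n}u+\epsilon\ip h{x_n}>1\quad\text{for all }n.
\]
Pick $z_\epsilon\in Z(u_\epsilon)$. By hypothesis $\ip{z_\epsilon}u\le1=\ip{z_\epsilon}{u_\epsilon}$, so $\ip{z_\epsilon}{h-au}\ge0$.
An accumulation point $z$ of $z_\epsilon$ as $\epsilon\to0$ lies in $Z(u)$ and has $\ip hz\ge a$. This is a contradiction.
\end{proof}

\begin{lemma}[Prescribed shares]\label{lem:share}
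Let $v_1,\dots,v_r$ be vectors whose convex hull does not contain $0$, and let $p_1,\dots,p_r>0$ sum to one. There are $\lambda_i>0$ with
$\lambda_1=1$, and $y\in V(\sum_i\lambda_iv_i)$, such that $\lambda_i\ip{v_i}y=p_i$ for all $i$.
\end{lemma}
\begin{proof}
Apply (F1) on the probability simplex to
\[
F(\lambda)=\Big\{\big(\lambda_i\ip{v_i}y/p_i\big)_{i\le r}:y\in V\big(\textstyle\sum_i\lambda_iv_i\big)\Big\}.
\]
We get $\lambda$ and $f\in F(\lambda)$ with $f_i=\min_jf_j$ whenever $\lambda_i>0$. Also $\sum_ip_if_i=1$, and $f_j=0$ whenever
$\lambda_j=0$. If some $\lambda_j$ were zero, all $f_i$ would be nonpositive, which is impossible. So all $\lambda_i$ are positive and all
$f_i$ equal $1$. Finally, divide $\lambda$ by $\lambda_1$ and multiply $y$ by $\lambda_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vd}}

\paragraph{Convergence} Let $z_t=-\nabla\log\cL_S(w_t)\in K_S$ and $\tilde z_t=\|z_t\|_2\,g_t/\|g_t\|_2$, so that $\tilde z_t-z_t\to0$.
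The numbers $\|z_t\|_2$ are bounded away from $0$ and $\infty$. After rescaling $\eta_t$ and $u_t$ by them, we may assume
$u_t\in V(\tilde z_t)$. Then $u_t$ is bounded and $\ip{z_t}{u_t}\to1$. The Hessian of $\log\cL_S$ is a covariance matrix of the examples,
and so is bounded. Hence
\[
\log\cL_S(w_{t+1})\le\log\cL_S(w_t)-\eta_t(1-o(1)).
\]
With $T_t=\sum_{s<t}\eta_s$, this gives $\gamma_S(w_t)\ge-\log\cL_S(w_t)\ge(1-o(1))T_t$. So $\cL_S(w_t)\to0$, and every accumulation point
$u$ of the bounded sequence $w_t/T_t$ has $\gamma_S(u)\ge1$.

Let $(z',u')$ be a pair with $\gamma_S(u')>1$. Then $\ip{\tilde z_t}{u'}>1$ for large $t$, and eq.~\eqref{eq:cs} gives $\ip{z'}{u_t}\le1$.
Averaging yields $\ip{z'}u\le1$. By Lemma~\ref{lem:minty}, $u$ is an equilibrium. In particular, equilibria exist.

\paragraph{Uniqueness} Fix a separable $S$ and consider its translates $S+h$, with $h$ in a small ball around $0$. Their equilibria are
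bounded by some $M$, and we may assume that the ball has diameter less than $1/M$. Let $(z,u)$ and $(z',u')$ satisfy eq.~\eqref{eq:eq} for
$S+h$ and $S+h'$, and put $\Delta=h'-h$. Since $z'-\Delta\in K_{S+h}$ and $z+\Delta\in K_{S+h'}$,
\[
\ip{z'}u\ge1+\ip\Delta u>0,\qquad \ip z{u'}\ge1-\ip\Delta{u'}>0 .
\]
By eq.~\eqref{eq:cs}, $\ip\Delta{u'-u}\ge-M^2\|\Delta\|_2^2$. So the map that sends $h$ to the set of equilibria for $S+h$, shifted by $M^2h$,
is monotone. By (F2), the equilibrium is unique for almost every small $h$.

The separable $N$-tuples with two equilibria at distance at least $1/k$ form a relatively closed set. Hence the tuples with more than one
equilibrium form a measurable set. We have shown that it meets every family of translates in a null set, so it is null by Fubini's theorem.

Finally, runs with exact gradients fit $S$, and the equilibria for $\{x\}$ are the elements of $V(x)$. So Property~\ref{p:robust} holds. \qed

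\section{Robust implicit bias}\label{app:char}

\subsection{Proof of Theorem~\ref{thm:char}}

Theorem~\ref{thm:vd} shows that (iii) implies (i). Given (iii), we have $V(x)=\{B(\{x\})\}$ almost everywhere, and this determines $V$ by
Lemma~\ref{lem:max}.

\paragraph{(i) implies (ii)} Restrict $B$ to the datasets for which the statements in Property~\ref{p:robust} hold. The same runs fit $\{x\}$ and
$\{ax\}$, which gives Property~\ref{p:sv}(b). For part (a), we may assume that $S$ and $S'$ are disjoint. Let $u$ be the bias on one of $S$ and
$S\cup S'$, and take a run that fits this dataset. It converges in direction to $u$, and $\gamma_{S'}(u)>1=\gamma_S(u)$. Therefore
$\cL_{S'}(w_t)/\cL_S(w_t)\le\exp(-c\|w_t\|_2)$ for some $c>0$ and all large $t$. Moreover
\[
\|\nabla\cL_{S'}\|_2\le\max_{x\in S'}\|x\|_2\,\cL_{S'},\qquad \|\nabla\cL_S\|_2\ge\min_{z\in K_S}\|z\|_2\,\cL_S .
\]
So the angle between $\nabla\cL_S(w_t)$ and $\nabla\cL_{S\cup S'}(w_t)$ is exponentially small in $\|w_t\|_2$. The run thus fits both datasets, and
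their biases agree.

\paragraph{(ii) implies (iii)} The difficulty is that $B$ need not be continuous, and is undefined on an unknown null set. We write $B(z)$ for
$B(\{z\})$.

\medskip\noindent\textbf{Step 1: Avoiding the null set.}
Call a dataset \emph{admissible} if it is in the domain of $B$ or is not separable. Draw independent standard Gaussian vectors
$\omega_1,\omega_2,\dots$. A \emph{test set} is a set $\{a_i\omega_i:i\in I\}$ with $I$ finite and each $a_i$ a positive rational. There are countably
many choices of $I$ and $(a_i)$, and each gives a tuple with a density. By Fubini's theorem, the following hold with probability one: the $\omega_i$
are dense, all test sets are admissible, and for almost every $S$ the union of $S$ with each test set is admissible. Fix such a sequence.

\medskip\noindent\textbf{Step 2: An exchange inequality.}
If $S$ and $S'$ are in the domain and $S\cup S'$ is admissible, then
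\begin{equation}\label{eq:ex}
\gamma_{S'}(B(S))\le1\quad\text{or}\quad\gamma_S(B(S'))\le1 .
\end{equation}
Indeed, if both fail, then $B(S)$ separates $S\cup S'$, and Property~\ref{p:sv}(a) gives $B(S)=B(S\cup S')=B(S')$. This contradicts
$\gamma_S(B(S))=1$.

Now let $T$ be a separable test set, and let $z=a\omega_i$, with $a$ a positive rational and $i$ an index not used in $T$. Then
\begin{equation}\label{eq:ex2}
\gamma_T(B(z))_+\,\ip z{B(T)}_+\le1 .
\end{equation}
Otherwise some rational $b>0$ has $\ip{bz}{B(T)}>1$ and $\gamma_T(B(bz))=\gamma_T(B(z))/b>1$, contrary to eq.~\eqref{eq:ex}.

\medskip\noindent\textbf{Step 3: The map $V$.}
Let $G$ be the set of all $(z,B(z))$ with $z$ a positive rational multiple of some $\omega_i$. Any two members of $G$ satisfy eq.~\eqref{eq:cs}. For
different indices this is eq.~\eqref{eq:ex2}, and for the same index the product is $1$. Let $\bar G$ be the closure of $G$ in
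$(\R^d\setminus\{0\})\times\R^d$, and let $V(z)$ be the convex hull of $\{u:(z,u)\in\bar G\}$.

By Property~\ref{p:sv}(b), $V$ has nonempty values, is homogeneous, and satisfies the bound in Definition~\ref{d:cs}. Its graph is closed by
Carath\'eodory's theorem. The identity $\ip zu=1$ and eq.~\eqref{eq:cs} pass to limits. They also pass to convex hulls, because the left side of
eq.~\eqref{eq:cs} is convex in each of $u$ and $u'$. So $V$ is a Cauchy--Schwarz map, and $G$ is a dense set of its pairs.

\medskip\noindent\textbf{Step 4: Every pair is approximately realized by a dataset.}
We claim that for every pair $(z',u')$ and every $\epsilon>0$, there is a separable test set $T$ within distance $\epsilon$ of $z'$ such that
$\|B(T)-u'\|_2<\epsilon$.

Let $K$ be a Euclidean ball of diameter less than $\epsilon$ that has $z'$ on its boundary, with inner normal $u'$ there. Then $\ip\cdot{u'}\ge1$ on $K$,
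with equality only at $z'$. Let $T_k\subset K\cap\{\omega_i:i>k\}$ be a finite $(1/k)$-net of $K$, and put $y_k=B(T_k)$. Pass to a subsequence along which
$y_k/\|y_k\|_2\to\hat y$, and let $z$ be the unique minimizer of $\ip\cdot{\hat y}$ on $K$. Then
\[
1/\|y_k\|_2=\gamma_{T_k}(y_k/\|y_k\|_2)\to\ip z{\hat y}\ge0,
\]
and the sets of support vectors $T_k^0=\{x\in T_k:\ip x{y_k}=1\}$ shrink to $z$. By Property~\ref{p:sv}(a), $B(T_k^0)=y_k$. Apply eq.~\eqref{eq:ex2} to
$T^0_k$, divide by $\|y_k\|_2$, and let $k\to\infty$. We obtain
\[
\ip z{u''}_+\,\ip{z''}{\hat y}_+\le\ip z{\hat y}\qquad\text{for all }(z'',u'')\in G.
\]
We can take $z''$ arbitrarily close to $z$ with $\ip{z''}{\hat y}>0$, and then $\ip z{u''}$ is close to $1$. Hence $\ip z{\hat y}>0$, and $y_k$ converges to
$y=\hat y/\ip z{\hat y}$. By Lemma~\ref{lem:max}, $y\in V(z)$.

Now $\ip{z'}y\ge1$ and $\ip z{u'}\ge1$, so eq.~\eqref{eq:cs} forces $\ip z{u'}=1$. Thus $z=z'$. Both $y$ and $u'$ are then normal to $K$ at $z'$ and have
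inner product $1$ with $z'$. So $y=u'$, which proves the claim.

\medskip\noindent\textbf{Step 5: Conclusion.}
Let $S$ be a dataset in the domain whose unions with all test sets are admissible, and put $u=B(S)$. Suppose that a pair $(z',u')$ has $\gamma_S(u')>1$ and
$\ip{z'}u>1$. Step 4 then gives a test set $T$ with $\gamma_S(B(T))>1$ and $\gamma_T(u)>1$, contrary to eq.~\eqref{eq:ex}. So $u$ is an equilibrium by
Lemma~\ref{lem:minty}. For almost every $S$ it is the only one, by Theorem~\ref{thm:vd}. \qed

\subsection{Symmetries and proof of Corollary~\ref{cor}}

Suppose that $B$ commutes with $Q$. The Cauchy--Schwarz map $z\mapsto Q^\top V(Qz)$ agrees with $V$ almost everywhere, hence everywhere. So $(Qz,Qu)$ is a pair
whenever $(z,u)$ is. If $Q$ is also self-adjoint, then eq.~\eqref{eq:cs} for these two pairs gives
\begin{equation}\label{eq:refl}
\ip{Qz}u\le1=\ip zu .
\end{equation}
For an $m\times n$ matrix $Z$, let $\Sigma(Z)$ be the $m\times n$ diagonal matrix of its singular values, in decreasing order. Call $Z$ \emph{regular} if $V(Z)$ is a
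single point and the singular values of $Z$ are distinct and positive. Almost every $Z$ is regular.

\begin{lemma}\label{lem:svd}
Let $B$ be matrix symmetric, let $Z=Q_1\Sigma(Z)Q_2$ be a singular value decomposition of a regular matrix, and let $V(Z)=\{U\}$. Then $U=Q_1\Sigma(U)Q_2$. In particular,
$(\Sigma(Z),\Sigma(U))$ is a pair.
\end{lemma}
\begin{proof}
By symmetry we may take $Z=\Sigma(Z)$. Changing the signs of row $i$ and column $i$ together (or of just one, if the other does not exist) fixes $Z$, and so fixes $U$. Hence
$U$ is diagonal. Eq.~\eqref{eq:refl} for the sign change of row $i$ gives $Z[i,i]\,U[i,i]\ge0$. For the simultaneous exchange of rows $i,j$ and columns $i,j$, it gives
$(Z[i,i]-Z[j,j])(U[i,i]-U[j,j])\ge0$. So $U=\Sigma(U)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (a), $V$ shares a dense set of pairs with the map in eq.~\eqref{eq:norm}, so the two maps are equal. In (b), if $V(z)$ is a single point, then this point is fixed by every
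orthogonal map that fixes $z$. So it is $z/\|z\|_2^2$, and (a) applies. In (c), Lemma~\ref{lem:svd} shows that the response to almost every $Z$ is the outer product of its top
singular vectors, divided by its top singular value. This is the solution of least nuclear norm, and (a) applies again.
\end{proof}

\subsection{Proof for Example~\ref{ex:md}}

Take a run that has exact gradients or fits $S$. With $z_t$ and $T_t$ as in the proof of Theorem~\ref{thm:vd}, and after rescaling the steps,
$\theta_{t+1}=\theta_t+\eta_t(z_t+o(1))$. So the accumulation points of $\theta_t/T_t$ lie in $K_S$, and $\|w_t\|=\|\theta_t\|_\star\to\infty$. The dual norm is continuously
differentiable away from $0$, with gradient $w_t/\|w_t\|$ at $\theta_t$. Also $\ip{w_t}{z_t}\le\gamma_S(w_t)+\log N$. Writing $\gamma^*=\min_{z\in K_S}\|z\|_\star$ for the maximum
margin, we get
\[
\|\theta_{t+1}\|_\star-\|\theta_t\|_\star=\eta_t\big(\ip{w_t}{z_t}/\|w_t\|+o(1)\big)\le\eta_t(\gamma^*+o(1)).
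\]
Thus every accumulation point of $\theta_t/T_t$ minimizes the dual norm on $K_S$. The gradient of the dual norm at such a point is a unit vector with margin $\gamma^*$. This vector is
unique by strict convexity, so $w_t/\|w_t\|$ converges to it. \qed

\section{From robustness to norms}

Let $B$ be a robust bias with map $V$. A \emph{cycle} of length $k$ is a sequence of pairs $(z_j,u_j)$ with indices modulo $k$. Its \emph{factors} are the numbers
$\ip{z_{j+1}}{u_j}$, and its \emph{product} is the absolute value of their product. Rescaling a pair to $(az_j,u_j/a)$ does not change the product.

Let $G$ be any dense set of pairs. Applying Lemma~\ref{lem:max} to each $(z_j,u_j)$, with $h=\pm z_{j+1}$, gives the following.
\begin{quote}
$(*)$ For every cycle with nonzero factors, there are cycles in $G$ of the same length whose factors converge to numbers of the same signs and at least the same absolute values.
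\end{quote}

\subsection{Distortion and cycles}

\begin{lemma}\label{lem:cycle}
Eq.~\eqref{eq:dist} holds for some norm if and only if, for all $k$, every cycle of length $k$ has product at most $C^k$. The norm can be taken invariant under any group of orthogonal
maps with which $B$ commutes.
\end{lemma}
\begin{proof}
For single examples, eq.~\eqref{eq:dist} says that $\|z\|_\star\|u\|\le C$ on a dense set of pairs. Cycles in this set have product at most $C^k$. By $(*)$, so do all cycles.

Conversely, assume the bound on cycles. Fix a pair $(o,u_o)$ and define
\[
\|w\|=\sup\ C^{-k}\,\big|\ip{z_1}w\ip{z_2}{u_1}\cdots\ip{z_k}{u_{k-1}}\ip o{u_k}\big|,
\]
where the supremum is over $k\ge0$ and all pairs $(z_1,u_1),\dots,(z_k,u_k)$. The term with $k=0$ is $|\ip ow|$. This is a seminorm with values in $[0,\infty]$, and $1\le\|u_o\|\le C$.
Prepending a pair to the sequence shows that
\begin{equation}\label{eq:ext}
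|\ip zw|\,\|u\|\le C\|w\|\qquad\text{for all $w$ and all pairs }(z,u).
\end{equation}

Let $F$ be either of the subspaces $\{\|w\|<\infty\}$ and $\{\|w\|=0\}$. Suppose there are nonzero vectors $w\in F$ and $z_0\perp F$. Let $z=z_0+\epsilon w$ and $u\in V(z)$. Since
$\ip zw\ne0$, eq.~\eqref{eq:ext} gives $u\in F$. Hence $1=\ip zu=\epsilon\ip wu$, which is impossible for small $\epsilon$ because $u$ stays bounded. So $F$ is $\{0\}$ or $\R^d$. In view of
$1\le\|u_o\|\le C$, we have a norm. If $B$ commutes with a group of orthogonal maps $Q$, the invariant norm $\sup_Q\|Qw\|$ also satisfies eq.~\eqref{eq:ext}.

Finally, if $u\in V(z)$ is an equilibrium with $z\in K_S$, then $\gamma_S(w)\le\ip zw\le C\|w\|/\|u\|$ for all $w$. This is eq.~\eqref{eq:dist}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
If $C(B)=1$, then $B(S)$ minimizes a fixed norm subject to $\gamma_S(w)\ge1$. By Theorem~\ref{thm:vd} for the map in eq.~\eqref{eq:norm}, the minimizer is almost always unique and is the bias of
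steepest descent.

If $C(B)>1$, some cycle has product greater than $1$. Since $V$ is odd, we can negate pairs one after another to make all factors but the last positive. If the last is negative, we go around a
second time with all pairs negated. This gives a cycle with positive factors, and after rescaling every factor exceeds $1$. Suppose that $\mathcal R$ is an exact regularizer. By $(*)$ we may assume
that each $u_j$ is the unique minimizer of $\mathcal R$ on $\{w:\ip{z_j}w\ge1\}$. As $\ip{z_{j+1}}{u_j}>1$, we get $\mathcal R(u_{j+1})<\mathcal R(u_j)$ all around the cycle, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:13}}

By Lemma~\ref{lem:cycle}, we must show that every cycle of length $k$ has product at most $13^k$.

\medskip\noindent\textbf{Step 1: Reduction to nonnegative cycles.}
In the sign symmetric case, let $P$ be the cone of nonnegative vectors and $o$ the all-ones vector. Eq.~\eqref{eq:refl} gives $z[i]u[i]\ge0$ for every pair and every $i$. So some change of signs
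takes $z$ and $u$ simultaneously to their entrywise absolute values. Doing this for each pair of a cycle does not decrease the product.

In the matrix symmetric case, let $P$ be the cone of nonnegative diagonal matrices, and $o$ the diagonal matrix with all diagonal entries equal to one. By $(*)$ it suffices to treat cycles of regular
matrices. Replace each pair $(Z,U)$ by the pair $(\Sigma(Z),\Sigma(U))$ of Lemma~\ref{lem:svd}. This does not decrease the product, by von Neumann's trace inequality
$|\ip{Z'}U|\le\ip{\Sigma(Z')}{\Sigma(U)}$.

In both cases we may therefore assume that all $z_j$ and $u_j$ lie in $P$. Furthermore, eq.~\eqref{eq:refl} for the sign change of one coordinate, or of one row, shows that
\begin{equation}\label{eq:pos}
\ip zy\ge0\qquad\text{whenever } z\in P,\ c\in o+P,\ y\in V(c).
\end{equation}

\medskip\noindent\textbf{Step 2: One mixture for each edge.}
By Lemma~\ref{lem:share}, for each $j$ there are $\alpha_j,\beta_j>0$ and a pair $(c_j,y_j)$ with
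\[
c_j=o+\beta_jz_j+\alpha_jz_{j+1},\qquad
\ip o{y_j}=\tfrac14,\qquad \beta_j\ip{z_j}{y_j}=\tfrac12,\qquad \alpha_j\ip{z_{j+1}}{y_j}=\tfrac14 .
\]
Write $A_j=\ip{z_{j+1}}{u_j}\ge0$. Then $\ip{c_j}{u_j}\ge\beta_j+\alpha_jA_j$. So eq.~\eqref{eq:cs} for $(c_j,y_j)$ and $(z_j,u_j)$ gives $(\beta_j+\alpha_jA_j)/(2\beta_j)\le1$, that is,
\begin{equation}\label{eq:A}
A_j\le\beta_j/\alpha_j .
\end{equation}

\medskip\noindent\textbf{Step 3: Neighboring mixtures.}
Both $c_{j-1}$ and $c_j$ contain $o$ and $z_j$. Put $\rho_j=\beta_j/\alpha_{j-1}$. Dropping the third ingredient by eq.~\eqref{eq:pos}, we get
\[
\ip{c_j}{y_{j-1}}\ge\frac14+\frac{\rho_j}4,\qquad \ip{c_{j-1}}{y_j}\ge\frac14+\frac1{2\rho_j}.
\]
By eq.~\eqref{eq:cs}, $(1+\rho_j)(1+2/\rho_j)\le16$, and so $\rho_j\le13$. Together with eq.~\eqref{eq:A}, this yields
\[
\prod_jA_j\le\prod_j\frac{\beta_j}{\alpha_j}=\prod_j\rho_j\le13^k .
\]
This completes the proof. \qed

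\subsection{Proof of Theorem~\ref{thm:kappa}}

Write $\kappa=\kappa(B)$. Cycles of length two give $C(B)\ge\sqrt\kappa$. Since $V$ is odd, eq.~\eqref{eq:cs} also applies when both inner products are negative. So any two pairs satisfy
\begin{equation}\label{eq:two}
-\kappa\le\ip z{u'}\ip{z'}u\le1 .
\end{equation}

Fix a cycle, and a nonzero vector $o$ that is parallel to none of the $z_j$. Negate pairs so that $\ip o{u_j}\ge0$. By Lemma~\ref{lem:share}, we can rescale each pair so that $m_j=o+z_j$ has a response
$y_j\in V(m_j)$ with $\ip o{y_j}=\ip{z_j}{y_j}=\frac12$. Neither operation changes the product. By Lemma~\ref{lem:cycle}, it suffices to show that $|\ip{z_i}{u_j}|\le81\kappa$ for all $i,j$.

Consider the three pairs $(v_1,r_1)=(m_i,y_i)$, $(v_2,r_2)=(z_j,u_j)$ and $(v_3,r_3)=(m_j,y_j)$. Let $A$ be the matrix with entries $A_{pq}=\ip{v_p}{r_q}$, and put
\begin{gather*}
s_1=A_{23}A_{32},\qquad s_2=A_{13}A_{31},\qquad s_3=A_{12}A_{21},\\
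\pi=A_{12}A_{23}A_{31},\qquad \pi'=A_{21}A_{32}A_{13}.
\end{gather*}
We have $A_{23}=\frac12$, $A_{32}=1+\ip o{u_j}$ and $A_{31}=A_{21}+\frac12$. Hence eq.~\eqref{eq:two} gives $s_1\in[\frac12,1]$, $\ip o{u_j}\in[0,1]$ and $s_2,s_3\in[-\kappa,1]$.

We bound $\pi$ through the signs of determinants, in the spirit of \citet{rump}. Let $D$ be diagonal, with each entry $D_q$ in $(-\infty,-3\kappa)\cup(3,\infty)$. We claim that $D-A$ is nonsingular.
Otherwise there is $\lambda\ne0$ such that $c=\sum_p\lambda_pv_p$ satisfies $\ip c{r_q}=D_q\lambda_q$ for all $q$. In particular $c\neq0$. Take $y\in V(c)$. The numbers $\theta_q=\lambda_q\ip{v_q}y$ sum to
one. But $D_q\theta_q=\ip c{r_q}\ip{v_q}y\in[-\kappa,1]$ by eq.~\eqref{eq:two}, so every $\theta_q$ is less than $\frac13$. This proves the claim.

By connectedness, on each product of these intervals the determinant
\[
\det(D-A)=\prod_q(D_q-1)-\sum_q(D_q-1)s_q-(\pi+\pi')
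\]
has the sign of its leading term $D_1D_2D_3$. Letting $D$ tend to $\diag(3,3,3)$ and to $\diag(-3\kappa,3,3)$ gives
\begin{align*}
\pi+\pi'&\le8-2(s_1+s_2+s_3)\le11\kappa,\\
\pi+\pi'&\ge-(3\kappa+1)(4-s_1)-2(s_2+s_3)\ge-18\kappa .
\end{align*}
Also $|\pi\pi'|=|s_1s_2s_3|\le\kappa^2$, so one of $|\pi|$ and $|\pi'|$ is at most $\kappa$. Therefore $|\pi|\le19\kappa$.

If $|A_{21}|\ge\frac1{80}$, then $|A_{12}|\le80\kappa$ by eq.~\eqref{eq:two}. Otherwise $|A_{31}|\ge\frac{39}{80}$, and $|A_{12}|=2|\pi|/|A_{31}|\le80\kappa$ again. Since $A_{12}=\ip o{u_j}+\ip{z_i}{u_j}$, we
conclude that $|\ip{z_i}{u_j}|\le81\kappa$. \qed

\end{document}
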